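# Efficient inference for natural mediation effects under case-cohort sampling with rare outcomes: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaccine trials enroll tens of thousands of participants, but learn about mediation mainly from three small groups: the vaccinated cases, the placebo subcohort and the vaccinated subcohort. Benkeser, Díaz and Ran (2021) proved that a one-step estimator of natural mediation effects is efficient when all three groups grow in proportion to the trial size $n$ and the nuisance estimates converge faster than $n^{-1/4}$. We let the group sizes $n_1,n_2,n_3$ grow at arbitrary rates and determine exactly when efficient inference is possible. Suppose the risk and the mediation weight have Hölder smoothness $\alpha$ and $\beta$ in $d$ variables. Let $n_{(1)}$ and $n_{(2)}$ be the smallest and the median group size. Under a known design, an efficient estimator exists if and only if
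$$n_{(1)}=o\big(n_{(2)}^{2(\alpha+\beta)/d}\big)\quad\text{and}\quad n_{(1)}=o\big(n_3^{4\max(\alpha,\beta)/d}\big).$$
We construct such an estimator, together with Wald intervals. In particular, when cases are rare enough relative to the subcohort, any positive smoothness suffices.

## 1 Introduction

An immune marker that mediates a vaccine's protection can shorten the evaluation of later vaccines. Markers are expensive to assay, so trials measure them in the cases and in a random subcohort (Prentice, 1986). Benkeser et al. (2021) developed one-step estimators of natural mediation effects for this design, and Gilbert et al. (2022) applied them to the mRNA-1273 trial. The main theorem of Benkeser et al. gives asymptotic normality at the efficiency bound. It assumes a fixed distribution, a Donsker condition and nuisance errors of order $o_p(n^{-1/4})$.

A fixed distribution makes every group of participants a fixed fraction of $n$, and real trials are far from this regime. The trial simulated by Benkeser et al. has 30,000 participants, a subcohort of 904 vaccine and 120 placebo recipients, and on average between 11 and 71 vaccinated cases. Their theorem does not say which of these numbers must be large, or how large relative to the others.

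Three lines of work bear on this question. Efficient estimation under two-phase sampling has been developed further by Hejazi et al. (2021), Qiu et al. (2026) and, for mediation, Deng et al. (2026). These analyses keep the distribution fixed and control products of nuisance errors. Unequal sample sizes have been studied for vanishing labeling probabilities under product-rate conditions (Zhang et al., 2021; Testa et al., 2025), for rare events in logistic regression (Wang, 2020), and for functionals of two smooth densities (Berrett and Samworth, 2023). Finally, for a mean with missing outcomes and a single sample size, the smoothness threshold is $\alpha+\beta=d/2$ (Robins et al., 2009). Efficiency above it is achieved by higher-order influence functions (Robins et al., 2008; Liu et al., 2017). For this and related functionals, one can also fit undersmoothed nuisance estimators on separate folds (Newey and Robins, 2018; McGrath and Mukherjee, 2022; McClean et al., 2024). This last approach is the closest to ours.

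In this paper the event rate and the two sampling fractions are arbitrary sequences. Theorem 1 extends the result of Benkeser et al. to this setting for general learners. Theorems 2 and 3, our main results, give a necessary and sufficient condition for efficiency over Hölder classes. The condition covers every ordering of the three group sizes and has no logarithmic gap. To our knowledge it is the first such condition for rare outcomes or case-cohort designs. It shows that efficiency is possible well below $\alpha+\beta=d/2$, and that the resolution available for bias removal is set by the median group size.

## 2 Background

### 2.1 Natural mediation effects

The full data are $X=(W,A,S,C,CY)$. Here $W$ denotes covariates, $A\in\{0,1\}$ the assigned arm, $S$ the mediator, $C$ the indicator of complete follow-up and $Y$ a binary outcome. Write $Z=(W,S)$, fix arms $a_1,a_2$, and let
$$\bar Q_Y(z)=P(Y=1\mid A=a_1,C=1,Z=z),\qquad g_A(w)=P(A=a_2\mid W=w).$$
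The target is
$$\psi=\psi(a_1,a_2)=E\big[E\{\bar Q_Y(Z)\mid A=a_2,W\}\big].$$
Under the usual causal assumptions, $\psi(1,1)/\psi(1,0)$ is the natural indirect effect and $\psi(1,0)/\psi(0,0)$ is the natural direct effect. Our verbal descriptions refer to $(a_1,a_2)=(1,0)$.

Let $\rho\in(0,1]$ be the order of the risk in arm $a_1$, and define
$$L_1=\frac{\mathbb 1(A=a_1)CY}{\rho},\qquad L_2=\frac{\mathbb 1(A=a_2)}{g_A(W)},\qquad L_3=\mathbb 1(A=a_1)C.$$
Let $p_j$ be the density of the measure $E\{L_j\mathbb 1(Z\in\cdot)\}$ with respect to a common dominating measure. Then
$$\theta:=\frac\psi\rho=\int\frac{p_1p_2}{p_3}.$$
The main nuisance parameters are the scaled risk $b=p_1/p_3=\bar Q_Y/\rho$ and the mediation weight $r=p_2/p_3$. The censoring mechanism is absorbed in $r$.

### 2.2 Case-cohort sampling with rare outcomes

Let $V=(W,A,C,CY)$. We observe $n$ independent copies of $O=(V,R,RS)$, where $P(R=1\mid X)=g_R(V)$. Let $\pi_a\in(0,1]$ be the order of the sampling fraction among non-cases in arm $a$. The law $P$ and the numbers $\rho,\pi_0,\pi_1$ may all depend on $n$. The three group sizes are, up to constants,
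$$n_1=n\rho,\qquad n_2=n\pi_{a_2},\qquad n_3=n\pi_{a_1}.$$
Their ordered values are $n_{(1)}\le n_{(2)}\le n_{(3)}$. We assume throughout that $n_{(1)}\to\infty$ and that, for a constant $M\ge1$:

- **M1** $g_A\ge1/M$. Also $g_R=1$ when $CY=1$, and $\pi_a/M\le g_R\le M\pi_a$ when $CY=0$ and $A=a$.
- **M2** $p_1\le Mp_3$ and $p_2\le Mp_3$.

The symbol $\lesssim$ hides constants that depend only on $M$ and on the fixed quantities $d,\alpha,\beta,q$ introduced below.

### 2.3 The efficient influence function

Define $U_j=RL_j/g_R$ and
$$(h_1,h_2,h_3)=(r,\,b,\,-br),\qquad \xi_j(V)=E\{h_j(Z)\mid V\},\qquad \eta(W)=E\{b(Z)\mid A=a_2,W\}.$$
The nonparametric full-data efficient influence function is $\rho\Gamma_X-\psi$, where $\Gamma_X=\sum_jL_jh_j+(1-L_2)\eta$ (Tchetgen Tchetgen and Shpitser, 2012). The mapping of Robins et al. (1994) and Rose and van der Laan (2011) turns it into the observed-data efficient influence function $D=\rho\Gamma-\psi$, where
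$$\Gamma=U_1h_1+\sum_{j=2,3}\{U_j(h_j-\xi_j)+L_j\xi_j\}+(1-L_2)\eta. \tag{1}$$
This is the function $D(P)$ of Benkeser et al., with its terms regrouped. Put $\sigma_n^2=E(D^2)/n$. We call an estimator $\hat\psi$ *efficient* if it satisfies the conclusion of their theorem,
$$(\hat\psi-\psi)/\sigma_n\rightsquigarrow N(0,1).$$

Write $\|f\|_{[j]}^2=E(L_jf^2)$. By M1,
$$0\le U_j\lesssim n/n_j,\qquad E\{U_j^2f(X)^2\}\lesssim (n/n_j)\|f\|_{[j]}^2. \tag{2}$$
Hence $|\Gamma|\lesssim n/n_{(1)}$ and $\sigma_n\lesssim\rho\,n_{(1)}^{-1/2}$. We assume that this is the true order:

- **M3** $\liminf_n n_{(1)}\sigma_n^2/\rho^2>0$.

The identity $\operatorname{Var}\Gamma=\operatorname{Var}\Gamma_X+E\{(g_R^{-1}-1)\operatorname{Var}(\Gamma_X\mid V)\}$ gives
$$\operatorname{Var}\Gamma\ge\max\Big[E\Big\{\frac{\operatorname{Var}(\Gamma_X\mid V)}{g_R}\Big\},\ \frac1\rho\int r^2(1-\bar Q_Y)p_1\Big], \tag{3}$$
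where the second entry is $E\operatorname{Var}(\Gamma_X\mid A,C,Z)$. So M3 is automatic when $n_1=O(n_{(1)})$ and both $\theta$ and $1-\bar Q_Y$ are bounded away from zero.

## 3 Methods

### 3.1 A one-step estimator for unequal group sizes

We use cross-fitting (Chernozhukov et al., 2018). Split the sample in half. On one half, estimate $g_A,g_R,h_j,\xi_j$ and $\eta$. Substitute these in (1) to obtain $\hat L_j,\hat U_j$ and $\hat\Gamma$, and evaluate $\hat\Gamma$ on the other half. Then exchange the halves. With $\hat\Gamma_i$ the value for participant $i$, set
$$\psi_n^+=\frac\rho n\sum_{i=1}^n\hat\Gamma_i,\qquad \hat\sigma_n^2=\frac1{n^2}\sum_{i=1}^n(\rho\hat\Gamma_i-\psi_n^+)^2.$$
We do not require $\hat h_3=-\hat h_1\hat h_2$.

Let $e_A=g_A/\hat g_A-1$ and $e_R=g_R/\hat g_R-1$. Holding the estimates fixed, define
$$\mathrm{Rem}_h=\sum_{j=1}^3\int\hat h_jp_j-\theta,\qquad
\mathrm{Rem}_g=E\{L_2e_A(\hat h_2-\hat\eta)\}+\sum_{j=2,3}E\{\hat L_je_R(\hat h_j-\hat\xi_j)\}.$$

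**Theorem 1.** *Assume M1–M3, and that the estimates from each half satisfy:*

- **A1** $\hat g_R=1$ *when* $CY=1$, *and* $\|e_A\|_\infty+\|e_R\|_\infty=o_p(1)$.
- **A2** $\zeta_n:=\|\hat\xi_2-\xi_2\|_{[2]}+\|\hat\xi_3-\xi_3\|_{[3]}+\|\hat\eta-\eta\|_{[2]}=o_p(1)$.
- **A3** $\mathcal E_n:=\sum_j\|\hat h_j-h_j\|_{[j]}^2/n_j=o_p(1/n_{(1)})$.
- **A4** $\mathrm{Rem}_h+\mathrm{Rem}_g=o_p(n_{(1)}^{-1/2})$.

*Then $\psi_n^+-\psi=n^{-1}\sum_iD(O_i)+o_p(\sigma_n)$, the estimator $\psi_n^+$ is efficient, and $\hat\sigma_n/\sigma_n\to1$ in probability.*

Proofs are in the appendices. The standard choice $\hat h=(\hat r,\hat b,-\hat b\hat r)$ gives
$$\mathrm{Rem}_h=-\int(\hat b-b)(\hat r-r)p_3. \tag{4}$$
For bounded estimates satisfying A1, conditions A2–A4 therefore hold when $e_A$, $e_R$ and the other nuisance errors are $o_p(n_{(1)}^{-1/4})$ in $L^2$. For fixed $P$, this is the cross-fitted form of Theorem 1 of Benkeser et al.

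The weights $1/n_j$ in A3 leave room for much more. An estimate that is averaged only over the larger groups need not even be consistent. We now exploit this.

### 3.2 Nuisance estimators under minimal smoothness

Let $\omega_{n,\ell}$ be the smallest value of $\zeta_n$ over functions $\hat\xi_2,\hat\xi_3,\hat\eta$ that are constant in $w$ on dyadic cubes of side $2^{-\ell}$. Fix $\alpha,\beta>0$. We call a sequence of laws *admissible* if it satisfies M1–M3 and:

- **B1** $Z\in[0,1]^d$, and the last coordinate $z_d$ belongs to $S$. The $p_j$ are Lebesgue densities with values in $[1/M,M]$. The $\alpha$-Hölder norm of $b$ and the $\beta$-Hölder norm of $r$ are at most $M$.
- **B2** $\lim_{\ell\to\infty}\limsup_n\omega_{n,\ell}=0$.

The densities themselves need not be continuous. Condition B2 involves no rate. It holds for every fixed law, and whenever $\xi_2,\xi_3,\eta$ are equicontinuous in $w$.

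**Estimating a ratio.** Divide the training half into a fixed number of folds of size $n'\asymp n$, one for each estimate below. Fix an integer $q\ge\max(\alpha,\beta)$. Let $\mathcal S_\ell$ be the space of functions that are polynomials of degree at most $q$ on each dyadic cube of side $2^{-\ell}$. Let $\Pi_\ell$ be the Lebesgue $L^2$ projection onto $\mathcal S_\ell$, with kernel $K_\ell$.

To estimate $p_i/p_j$ at resolution $k\ge1$, put $\bar\ell=\lfloor d^{-1}\log_2k\rfloor$ and start from $\hat f=0$. For $\ell=0,\dots,\bar\ell$ in turn, repeat $T$ times the update
$$\hat f\leftarrow\hat f+\frac1{2M}\,\mathbb P_{\rm batch}\big[K_\ell(\cdot,Z)\{\hat U_i-\hat U_j\hat f(Z)\}\big]. \tag{5}$$
Each update averages over a fresh batch of $\lfloor n'2^{\ell-\bar\ell}/(2T)\rfloor$ observations, and $T$ is a constant fixed in Lemma 2. Call the result $\hat f_{i/j}(k)$.

This is stochastic gradient descent on the least-squares criterion of Kanamori et al. (2009), over a growing sieve as in Zhang and Simon (2022). The coarse-to-fine schedule is borrowed from cascadic multigrid (Bornemann and Deuflhard, 1996). No random matrix is inverted, and this avoids logarithmic losses.

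**Estimating $h$.** Let $\epsilon_n>0$ be a tuning sequence. If $n_3\ge n_{(2)}$, use the standard choice of $\hat h$ with
$$\hat b=\hat f_{1/3}(\epsilon_nn_{(2)}),\qquad \hat r=\hat f_{2/3}(\epsilon_nn_{(2)}).$$

If $n_3<n_{(2)}$, the third group is too small to serve as a denominator at this resolution. Suppose $\alpha\ge\beta$. We then use the cases as the denominator, through $u=p_3/p_1=1/b$ and $v=p_2/p_1=r/b$. Let $\hat b',\hat b''$ be independent copies of $\hat f_{1/3}(\epsilon_nn_3)$. Let $\hat u=\hat f_{3/1}(\epsilon_nn_{(2)})$ and $\hat v=\hat f_{2/1}(\epsilon_nn_{(2)})$, and set
$$\hat h_1=\hat b'\hat b''\hat u\hat v,\qquad \hat h_2=\hat b'+\hat b''-\hat b'\hat b''\hat u,\qquad \hat h_3=-\hat b'\hat b''\hat v.$$
Here $\hat h_2$ is a Newton step for the reciprocal of $u$. Substituting $p_2=vp_1$ and $p_3=up_1$ gives
$$\mathrm{Rem}_h=\int(\hat u-u)(\hat v-v)\hat b'\hat b''p_1-\int(\hat b'-b)(\hat b''-b)uvp_1. \tag{6}$$
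Thus the two coarse errors multiply each other, and both concern the smoother nuisance parameter. If $\beta>\alpha$, exchange the indices 1 and 2, and $b$ and $r$, in this construction.

When the design is known, we use $\hat g_A=g_A$ and $\hat g_R=g_R$, and estimate $\xi_j$ and $\eta$ by the cell averages of Lemma 3. Define
$$\Delta_n=n_{(1)}^{1/2}\Big\{n_{(2)}^{-(\alpha+\beta)/d}+n_3^{-2\max(\alpha,\beta)/d}\Big\}.$$

**Theorem 2.** *The following hold along every admissible sequence.*

*(i) Suppose $g_A,g_R$ are known and $\Delta_n\to0$. Choose $\epsilon_n\to0$ with $\epsilon_nn_{(1)}\to\infty$ and $\epsilon_n^{-2q/d}\Delta_n\to0$. Then all conclusions of Theorem 1 hold.*

*(ii) Suppose $g_A,g_R$ are known and $\Delta_n=O(1)$. With $\epsilon_n$ a small constant, $\psi_n^+/\psi-1=O_p(n_{(1)}^{-1/2})$.*

*(iii) Suppose $g_A,g_R$ are estimated on a separate fold, A1 and A2 hold, and $\|e_A\|_\infty+\|e_R\|_\infty\le e_n$ with probability tending to one, for constants $e_n$. Put $\chi_n=n_{(2)}^{-\min(\alpha,\beta)/d}+n_3^{-\max(\alpha,\beta)/d}$. If $\Delta_n\to0$ and $e_n(e_n+\chi_n+\zeta_n)=o_p(n_{(1)}^{-1/2})$, then the conclusions of (i) hold when $\epsilon_n\to0$ slowly enough.*

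### 3.3 Necessity of the condition

No other method can weaken the condition on $\Delta_n$.

**Theorem 3.** *Let $a_1\ne a_2$, and let $M$ exceed a constant depending on $\alpha,\beta,d$. Fix any sequences $\rho,\pi_0,\pi_1$ with $n_{(1)}\to\infty$.*

*(i) If $\Delta_n\not\to0$, no estimator is efficient along every admissible sequence.*

*(ii) If $\Delta_n$ is unbounded, no estimator satisfies $\hat\psi/\psi-1=O_p(n_{(1)}^{-1/2})$ along every admissible sequence.*

*Both statements hold even if there is no censoring and $g_A$, $g_R$ and the entire law of $V$ are known.*

Under a known design, efficient estimation is therefore possible if and only if $\Delta_n\to0$. Table 1 spells this out.

*Table 1. Necessary and sufficient conditions for efficiency, with $\gamma=(\alpha+\beta)/d$.*

| Regime | Condition |
|---|---|
| $n_1\asymp n_2\asymp n_3$ | $\alpha+\beta>d/2$ |
| Vaccinated cases fewest | $n_1=o\{\min(n_2,n_3)^{2\gamma}\}$ |
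| Placebo subcohort smallest | $n_2=o\{\min(n_1,n_3)^{2\gamma}\}$ |
| Vaccinated subcohort smallest | $n_3=o\{\min(n_1,n_2)^{2\gamma}\}$ and $\max(\alpha,\beta)>d/4$ |

When the vaccinated subcohort is large, the same arguments give the exact rate beyond the threshold.

**Corollary 1.** *In the setting of Theorem 3 with a known design, let $k_n=(n_1n_2)^{1/(1+2\gamma)}$ and suppose $\max(n_1,n_2)\le k_n\le n_3$. Some estimator has $\hat\psi/\psi-1=O_p(k_n^{-\gamma})$ along every admissible sequence, and none has $o_p(k_n^{-\gamma})$ along every admissible sequence.*

## 4 Practical considerations in the context of vaccine trials

First, Table 1 is a rule for the order of the subcohort size. Suppose there are $m$ vaccinated cases and $N\ge m$ subcohort members per arm, and that $\alpha=\beta=s$. With the usual nonparametric rates $m^{-s/(2s+d)}$ and $N^{-s/(2s+d)}$, the product-rate condition requires $N\gg m^{d/(2s)}$. The exact requirement is $N\gg m^{d/(4s)}$, the square root of this. The size of the trial plays no further role.

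Second, $\rho$ need not be known. It can be replaced by the fraction of participants in a separate training fold who are cases in arm $a_1$. Since $n_1\to\infty$, this fraction is within a factor $2M$ of $\rho$ with probability tending to one. Conditionally on that fold, the assumptions hold with $2M^2$ in place of $M$, and $\Delta_n$ changes by a bounded factor. Neither $\psi$ nor $D$ depends on the choice of scale.

Third, when censoring is independent of $S$ given $(A,W)$, the parameter $\psi(a,a)$ depends only on the law of $V$. The expansion in Theorem 1 combines with an asymptotically linear estimator of $\psi(a,a)$, by the delta method, to give inference on direct and indirect effects. The laws used for Theorem 3 share one law of $V$, so the obstruction applies to these effects too.

## 5 Discussion

The smallest group determines the standard error, while the median group determines how much bias can be removed. When the two are comparable, the condition reduces to the familiar $\alpha+\beta>d/2$. Rare outcomes separate them, and efficient inference then needs less smoothness.

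Our results are asymptotic, and we have not studied finite-sample performance. The tuning uses $M$, $q$, the order of $\Delta_n$ and, in the last row of Table 1, knowledge of which of $\alpha,\beta$ is larger. We do not claim that the extra condition for an estimated design in Theorem 2(iii) is necessary. Other open problems are the exact rate beyond the threshold outside the range of Corollary 1, and the effect of weak overlap between the mediator distributions in the two arms.

## A. Proof of asymptotic linearity

We begin with three lemmas. For a random function $f$ on $[0,1]^d$, let
$$\mathcal V(f)=\sup_{\|\phi\|_2\le1}\operatorname{Var}\int f\phi,$$
where $\|\cdot\|_2$ is the Lebesgue norm. The functions $Ef$, $Ef^2$ and $\operatorname{Var}f$ are defined pointwise.

**Lemma 1.** *For independent random functions $f_1,\dots,f_J$ and a fixed function $\phi$,*
$$\operatorname{Var}\int\phi\prod_mf_m\le\|\phi\|_2^2\sum_m\mathcal V(f_m)\prod_{i<m}\|Ef_i\|_\infty^2\prod_{i>m}\|Ef_i^2\|_\infty.$$

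*Proof.* The centered integral is the sum over $m$ of $\int\phi\,(\prod_{i<m}Ef_i)(f_m-Ef_m)\prod_{i>m}f_i$. The $m$th term has mean zero given $f_{m+1},\dots,f_J$, and these determine all later terms. So the terms are uncorrelated. Bound the variance of the $m$th term conditionally on $f_{m+1},\dots,f_J$, using the definition of $\mathcal V$, and take expectations. ∎

The bound does not involve $Ef_1^2$, so the first factor may be very noisy.

In the next lemma we condition on $\hat g_A,\hat g_R$ and assume $\|e_A\|_\infty+\|e_R\|_\infty\le e_n\le1/4$. For a known design, $e_n=0$.

**Lemma 2.** *Assume M1 and B1, and let $f=p_i/p_j$ have $s$-Hölder norm $\lesssim1$, where $s\in\{\alpha,\beta\}$. There are constants $T$ and $c_0>0$ such that, for $1\le k\le c_0n_j$, the estimate $\hat f=\hat f_{i/j}(k)$ satisfies*
$$\|E\hat f-f\|_\infty\lesssim k^{-s/d}+e_n,\qquad \mathcal V(\hat f)\lesssim\frac1{n_i\wedge n_j},\qquad \|\operatorname{Var}\hat f\|_\infty\lesssim\frac k{n_i\wedge n_j}.$$

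*Proof.* Let $\tilde p_j$ be the density of $E\{\hat U_j\mathbb 1(Z\in\cdot)\}$. Then $|\tilde p_j-p_j|\lesssim e_n$, $\tilde p_j\in[1/(2M),2M]$ and $0\le\hat U_j\lesssim n/n_j$. Put $\tau=1/(2M)$ and $\vartheta=1-\tau^2$.

The spaces $\mathcal S_\ell$ are nested, so the iterates at level $\ell$ lie in $\mathcal S_\ell$. Given the past, the update (5) has mean $G_\ell\hat f+\tau\Pi_\ell\tilde p_i$, where $G_\ell g=g-\tau\Pi_\ell(\tilde p_jg)$. On $\mathcal S_\ell$ the operator $G_\ell$ is self-adjoint, has spectrum in $[0,\vartheta]$, and acts on each cube separately. For polynomials of degree at most $q$ on a cube, the supremum norm and the normalized $L^2$ norm are equivalent. Hence, uniformly in $\ell$, the projection $\Pi_\ell$ is bounded in supremum norm, $K_\ell(z,z)\lesssim2^{\ell d}$, and
$$\|G_\ell^tg\|_\infty\le c_1\vartheta^t\|g\|_\infty\qquad(g\in\mathcal S_\ell,\ t\ge0)$$
for a constant $c_1\ge1$. Choose $T$ so that $c_1\vartheta^T\le2^{-q-1}$.

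*Bias.* Let $\nu_\ell=2^{-\ell s}+e_n$. Taylor's theorem gives $f_\ell\in\mathcal S_\ell$ with $\|f_\ell-f\|_\infty\lesssim2^{-\ell s}$. One update maps $E\hat f-f_\ell$ to
$$G_\ell(E\hat f-f_\ell)+\tau\Pi_\ell(\tilde p_i-\tilde p_jf_\ell),$$
and the last term is uniformly $O(\nu_\ell)$. Let $\mathrm{bias}_\ell$ be $\|E\hat f-f\|_\infty$ at the end of level $\ell$, with $\mathrm{bias}_{-1}=\|f\|_\infty$. Iterating $T$ times gives
$$\mathrm{bias}_\ell\le2^{-q-1}\,\mathrm{bias}_{\ell-1}+O(\nu_\ell).$$
Since $\nu_{\ell-1}\le2^q\nu_\ell$, induction yields $\mathrm{bias}_\ell\lesssim\nu_\ell$. This proves the first claim. It also shows that $\|E\hat f\|_\infty\lesssim1$ at every step.

*Variance.* At level $\ell$ we have $\hat f(z)=\int K_\ell(z,\cdot)\hat f$, so
$$\|\operatorname{Var}\hat f\|_\infty\lesssim2^{\ell d}\,\mathcal V(\hat f). \tag{7}$$
For small $c_0$ the batch size is $\gtrsim n2^{\ell-\bar\ell}$, because $2^{\bar\ell}\le c_0n$. Integrated against $\phi$, the increment in (5) is the batch mean of $\tau(\Pi_\ell\phi)(Z)\{\hat U_i-\hat U_j\hat f(Z)\}$. The law of total variance, the bounds on $\hat U_i,\hat U_j$ and (7) give
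$$\mathcal V(\hat f_{\rm new})\le\vartheta^2\mathcal V(\hat f)+c_22^{\bar\ell-\ell}\Big\{\frac1{n_i}+\frac{1+2^{\ell d}\mathcal V(\hat f)}{n_j}\Big\},$$
where $c_2$ does not depend on $c_0$. Now $2^{\bar\ell-\ell}2^{\ell d}\le k\le c_0n_j$. Taking $c_0\le(\vartheta-\vartheta^2)/c_2$, we obtain
$$\mathcal V(\hat f_{\rm new})\le\vartheta\,\mathcal V(\hat f)+2c_22^{\bar\ell-\ell}/(n_i\wedge n_j).$$
By the final step, each contribution from level $\ell$ has been multiplied by at most $\vartheta^{T(\bar\ell-\ell)}\le4^{-(\bar\ell-\ell)}$. Summing proves the second claim, and (7) gives the third. ∎

**Lemma 3.** *With a known design, there are estimates that satisfy A2 along every admissible sequence.*

*Proof.* Truncate $\hat f_{1/3}(n_{(1)}^{1/2})$ and $\hat f_{2/3}(n_{(1)}^{1/2})$ to $[0,M]$, and call them $\tilde b,\tilde r$. By Lemma 2, $\tilde h_2=\tilde b$ and $\tilde h_3=-\tilde b\tilde r$ are consistent in $L^2$.

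Choose $\ell_n\to\infty$ with $2^{\ell_nd}=o(n_{(1)})$. Form cells from $(A,C,CY)$ and the level-$\ell_n$ cube containing $W$. On a new fold, let $\hat\xi_j$ be the cell average of $R\tilde h_j(Z)/g_R(V)$, with value zero in empty cells.

Condition on $\tilde h_j$. In a cell $B$ of arm $a$, the averaged variable has bounded mean $E(\tilde h_j\mid B)$ and variance $\lesssim1/\pi_a$. If $N_B$ is the binomial cell count, the mean squared error about this mean is
$$\lesssim\pi_a^{-1}E\{(N_B+1)^{-1}\}\lesssim\{n\pi_aP(B)\}^{-1}.$$
Summing with weights $P(B)$ over the cells where $L_j>0$ gives $O(2^{\ell_nd}/n_j)=o(1)$. On those cells $1\le L_j\le M$. By Jensen's inequality, the cell means are therefore within $O(\|\tilde h_j-h_j\|_{[j]}+\omega_{n,\ell_n})$ of $\xi_j$ in $\|\cdot\|_{[j]}$. This is $o_p(1)$ by B2, since $\omega_{n,\ell}$ decreases in $\ell$.

For $\hat\eta$, average $R\tilde b/g_R$ within cubes of $W$ in arm $a_2$, and argue in the same way. ∎

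**Proof of Theorem 1.** Condition on one training half, and let $\mathbb P$ denote the average over the other half. Since $E(R\mid X)=g_R$, $\hat L_2=L_2(1+e_A)$ and $E(L_2\mid W)=1$,
$$E\hat\Gamma-\theta=\mathrm{Rem}_h+\mathrm{Rem}_g.$$
Let $\bar e=\|e_A\|_\infty+\|e_R\|_\infty$. When $\bar e\le1$, we have $|\hat U_j-U_j|\lesssim\bar eU_j$ and $|\hat L_j-L_j|\le\bar eL_j$. Comparing (1) term by term and using (2),
$$n^{-1}E(\hat\Gamma-\Gamma)^2\lesssim\mathcal E_n+(\zeta_n^2+\bar e^2)/n_{(1)}. \tag{8}$$
Under A1 and A2, Chebyshev's inequality now gives
$$\mathbb P\hat\Gamma-\theta=(\mathbb P\Gamma-\theta)+\mathrm{Rem}_h+\mathrm{Rem}_g+O_p(\mathcal E_n^{1/2})+o_p(n_{(1)}^{-1/2}). \tag{9}$$
Combining the halves and applying A3, A4 and M3 proves the expansion.

Next, $\|D\|_\infty/(n\sigma_n)=O(n_{(1)}^{-1/2})\to0$. So Lindeberg's condition holds, and $\psi_n^+$ is efficient. For the same reason $\sum_iD(O_i)^2/(n\sigma_n)^2$, which has mean one, has variance tending to zero. Finally, (8) and Markov's inequality give
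$$n^{-2}\sum_i\{\rho\hat\Gamma_i-\psi_n^+-D(O_i)\}^2=o_p(\sigma_n^2).$$
The triangle inequality then shows that $\hat\sigma_n/\sigma_n\to1$. ∎

**Proof of Theorem 2.** We prove (i) and (iii) together. In (i), $e_n=0$, and A2 follows from Lemma 3. In (iii), condition on $\hat g_A,\hat g_R$ in the event $\bar e\le e_n$. Choose $\epsilon_n$ as in (i), and also so that $\epsilon_n^{-q/d}e_n\chi_n=o(n_{(1)}^{-1/2})$. It remains to check A3 and A4.

In the second construction we may assume $\alpha\ge\beta$, by symmetry. Since $b\ge M^{-2}$, the functions $u$ and $v$ then have bounded Hölder norms of orders $\alpha$ and $\beta$. In both constructions, each resolution is at most $\epsilon_n$ times the size of the denominator group. So Lemma 2 applies for large $n$.

Every ratio estimate consequently has uniform bias $o(1)$ and $\mathcal V\lesssim1/n_{(1)}$. Its pointwise mean squared error is uniformly $o(1)$, with one possible exception for which it is $o(n_{(2)}/n_{(1)})$. Call the exception the *noisy* estimate. In the first construction it is $\hat b$ if $n_1\le n_2$, and $\hat r$ otherwise. In the second it is $\hat u$.

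*Condition A3.* Each $\hat h_j$ is a sum of products of independent estimates. In the three situations just listed, the smallest group is $j=1,2,3$ respectively, and the noisy estimate does not appear in that $\hat h_j$. So $E\|\hat h_j-h_j\|_{[j]}^2$ is $o(1)$ for the smallest group. For the other two groups it is $o(n_{(2)}/n_{(1)})$, and $n_j\ge n_{(2)}$. Thus $E\mathcal E_n=o(1/n_{(1)})$.

*The term $\mathrm{Rem}_h$.* By independence, the mean of (4) or (6) is obtained by replacing each estimate with its mean. Lemma 2 gives
$$|E\,\mathrm{Rem}_h|\lesssim\epsilon_n^{-2q/d}n_{(1)}^{-1/2}\Delta_n+e_n(e_n+\epsilon_n^{-q/d}\chi_n)=o(n_{(1)}^{-1/2}).$$
Each integral in (4) and (6) contains two error factors. Apply Lemma 1 with these as $f_1$ and $f_2$, putting the noisy one first if it is present. The term $m=1$ contains $\|Ef_2^2\|_\infty=o(1)$. Every other term contains $\|Ef_1\|_\infty^2=o(1)$. Hence $\operatorname{Var}(\mathrm{Rem}_h)=o(1/n_{(1)})$.

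*The term $\mathrm{Rem}_g$.* We have $E\{L_2e_A(h_2-\eta)\}=0$ and $E\{\hat L_je_R(h_j-\xi_j)\}=0$. Therefore
$$\mathrm{Rem}_g=\sum_{j=2,3}\int(\hat h_j-h_j)\phi_j+O(e_n\zeta_n),$$
where $\phi_j$ depends only on $P,\hat g_A,\hat g_R$, and $\|\phi_j\|_\infty\lesssim e_n$. Each integral has mean $O\{e_n(e_n+\epsilon_n^{-q/d}\chi_n)\}$. Its variance is $O(e_n^2/n_{(1)})$, by Lemma 1 with the noisy factor first. This proves A4, and Theorem 1 applies.

For (ii), take $\epsilon_n=c_0$. The same bounds hold with $O$ in place of $o$. So $\mathcal E_n=O_p(1/n_{(1)})$ and $\mathrm{Rem}_h=O_p(n_{(1)}^{-1/2})$. The claim follows from (9) and $\theta\ge M^{-3}$. ∎

## B. Proof of necessity

We compare mixtures over random signs, following Birgé and Massart (1995) and Robins et al. (2009). The additional difficulty is that the larger groups may be arbitrarily large. We therefore leave the law of $V$ and the largest group unchanged, and make the two mixtures nearly identical on the median group.

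**A family of laws.** Under the base law, $C=1$, $A$ is Bernoulli(1/2), and $Z$ is uniform and independent of $A$. Non-cases in arm $a$ are sampled with probability $\pi_a$. The risk in arm $a_2$ is any constant $\rho'\in[0,1/2]$. The risk in arm $a_1$ is $\rho b_0(z_d)$. Here $b_0$ is a fixed, smooth, nonconstant function with values in $[1/8,1/4]$, equal to $1/4$ on $[0,1/2]$.

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$, such that $|\varphi|\le1$ and $\varphi$ is odd under $z_d\mapsto1-z_d$. Let $k$ be the $d$th power of an integer. Divide $[0,1/2]^d$ into equal cubes $B_1,\dots,B_k$, and let $\varphi_l$ be $\varphi$ rescaled to $B_l$ with the same height. For $\lambda\in\{-1,1\}^k$, put $F=\sum_l\lambda_l\varphi_l$.

Let $\kappa=\rho/(4-\rho)$. Given small numbers $t,t_b,t_r$, define
$$x=(x_1,x_2,x_3)=(t+t_b,\ t+t_r,\ t-\kappa t_b),\qquad \bar x=\big(x_1,\ x_2/(1-\rho'),\ x_3\big).$$
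In this appendix, groups 1, 2 and 3 are the cases in arm $a_1$, the non-cases in arm $a_2$, and the non-cases in arm $a_1$. Obtain $P_{x,\lambda}$ by multiplying the full-data base density on group $j$ by $1+\bar x_jF(z)$. The base densities are constant on $[0,1/2]^d$, and $F$ integrates to zero in $z_d$. So $P_{x,\lambda}$ is a probability law with the same law of $V$ as the base law.

On $[0,1/2]^d$ we have $p_1=(1+x_1F)/8$, $p_2=1+x_2F$ and $p_3=(1+tF)/2$. Hence, on this set,
$$b=\frac14\Big(1+\frac{t_bF}{1+tF}\Big),\qquad r=2\Big(1+\frac{t_rF}{1+tF}\Big),\qquad \frac{4p_1p_2}{p_3}=1+(t+t_b+t_r)F+\frac{t_bt_rF^2}{1+tF}.$$
Because $\varphi$ is odd, the value of $\theta$ does not depend on $\lambda$. It equals
$$\theta(x)=\theta(0)+2^{-d-2}\,t_bt_r\int\frac{\varphi^2}{1+t\varphi}. \tag{10}$$

**Lemma 4.** *Suppose $k\to\infty$, $|t_b|\le2k^{-\alpha/d}$, $|t_r|\le2k^{-\beta/d}$ and $|t|\le\max(|t_b|,|t_r|)$. For large $M$, any such sequence $P_{x,\lambda}$ is admissible once $n$ is large.*

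*Proof.* Conditions M1 and M2 and the density bounds are immediate. For $|t|\le1/2$, the functions $\varphi/(1\pm t\varphi)$ have compact support, and their derivatives of each order are bounded uniformly in $t$. So $F/(1+tF)$ has $s$-Hölder norm $O(k^{s/d})$, which gives B1.

Under the base law, $\xi_j$ and $\eta$ do not depend on $w$. The perturbation changes them by $o(1)$ uniformly, which gives B2.

For M3, note that nothing changes on $\{z_d>1/2\}$. There, up to functions of $W$, $\Gamma_X$ equals $2b_0$ in group 2 and $-2b_0$ in group 3. Since $b_0$ is nonconstant, $\operatorname{Var}(\Gamma_X\mid V)\gtrsim1$ in both groups. By (3), $\operatorname{Var}\Gamma\gtrsim\max(1/\pi_0,1/\pi_1,1/\rho)=n/n_{(1)}$. ∎

Let $\bar P_x$ be the law of the $n$ observations when $\lambda$ is drawn uniformly. Write TV for total variation distance, and $d_{ij}=x_ix_j-x_i'x_j'$.

**Lemma 5.** *Let $x,x'\in[-1/4,1/4]^3$ vanish outside $\mathcal G\subset\{1,2,3\}$, and let $k\ge\max_{j\in\mathcal G}n_j$. Then*
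$$\mathrm{TV}^2(\bar P_x,\bar P_{x'})\lesssim\frac1k\sum_{i,j\in\mathcal G}n_in_jd_{ij}^2.$$

*Proof.* Give a participant the label $(j,l)$ if $R=1$, the participant is in group $j\in\mathcal G$, and $Z\in B_l$. This label has probability at most $n_j/(nk)$, and that probability is the same under all the laws. Unlabeled observations have likelihood ratio one. Given the labels, both mixtures factor over the cubes.

Let $I$ be the set of labeled participants in $B_l$. For $m\in I$, let $y_m$ be the coordinate of $\bar x$ for that participant's group, so that $|y_m|\le1/2$. Define $y_m'$ likewise. Relative to independent uniform points in $B_l$, the conditional density under $\bar P_x$ is
$$\frac12\sum_{\pm}\prod_{m\in I}\{1\pm y_m\varphi_l(Z_m)\}=\sum_{J\subset I,\ |J|\text{ even}}\ \prod_{m\in J}y_m\varphi_l(Z_m).$$
It is at least $2^{-|I|}$. The products $\prod_{m\in J}\varphi_l(Z_m)$ are orthogonal and have norm at most one. So the squared Hellinger distance in this cube is at most
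$$2^{|I|}\sum_{|J|\text{ even}}\Big(\prod_Jy_m-\prod_Jy_m'\Big)^2.$$

Split a set $J$ of size $2a$ into $a$ pairs. Each pair's product is at most $1/4$ in absolute value. By telescoping and the Cauchy–Schwarz inequality, the summand is at most $a16^{1-a}\Sigma\le\Sigma$, where
$$\Sigma=\sum_{m<m'\text{ in }I}(y_my_{m'}-y_m'y_{m'}')^2.$$
The squared distance in the cube is thus at most $4^{|I|}\Sigma$.

Each participant belongs to $I$ with probability at most $3/n$. Given the labels of two specified members, $E4^{|I|}\le16(1+9/n)^n\le16e^9$. Therefore $E(4^{|I|}\Sigma)\lesssim k^{-2}\sum_{i,j}n_in_jd_{ij}^2$. Squared Hellinger distance is subadditive over products and bounds $\mathrm{TV}^2$. Summing over the $k$ cubes completes the proof. ∎

**Lemma 6.** *Consider either of two settings:*

*(a) $N=n_{(2)}$ and $\bar\gamma=(\alpha+\beta)/d$;*

*(b) $N=n_3=n_{(1)}$ and $\bar\gamma=2\max(\alpha,\beta)/d$.*

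*For large $n$, any $d$th power $k\ge N$ and any $0<\delta\le k^{-\bar\gamma}$, there are $x,x'$ satisfying the bounds of Lemma 4 such that*
$$|\theta(x)-\theta(x')|\gtrsim\delta,\qquad \mathrm{TV}^2(\bar P_x,\bar P_{x'})\lesssim n_{(1)}N\delta^2/k.$$

*Proof.* In setting (b), take $t_b=t_r=-t=\delta^{1/2}$ and $x'=0$. Then $x=(0,0,-(1+\kappa)\delta^{1/2})$. Apply (10) and Lemma 5 with $\mathcal G=\{3\}$.

In setting (a), choose positive $\delta_b\le k^{-\alpha/d}$ and $\delta_r\le k^{-\beta/d}$ with $\delta_b\delta_r=\delta$. Order the groups so that $n_{j_1}\le n_{j_2}\le n_{j_3}$. Given $(t_b,t_r)$, take $t=-t_b$, $-t_r$ or $\kappa t_b$ according as $j_3=1$, 2 or 3. Then $x_{j_3}=0$, and $x$ is linear in $(t_b,t_r)$ with bounded coefficients. Up to a sign that depends only on the ordering,
$$x_{j_2}=\begin{cases}t_r+\kappa t_b,&j_1=1,\\ (1+\kappa)t_b,&j_1=2,\\ t_b-t_r,&j_1=3.\end{cases}$$

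If $j_1\in\{1,2\}$, compare $(t_b,t_r)=(\delta_b,\delta_r)$ with $(\delta_b,-\delta_r)$. Only the cross term of each quadratic form $x_ix_j$ changes, so all $|d_{ij}|\lesssim\delta$. If $j_1=2$, then $d_{j_2j_2}=0$. If $j_1=1$, then $d_{j_2j_2}=4\kappa\delta$, and $n_{(2)}\kappa^2\le n\rho=n_{(1)}$.

If $j_1=3$, compare $(\delta_b,-\delta_r)$ with $(0,-\delta_b-\delta_r)$ when $\delta_b\le\delta_r$, and with $(\delta_b+\delta_r,0)$ otherwise. The difference $t_b-t_r$ is unchanged, so $d_{j_2j_2}=0$. All coordinates are $O\{\max(\delta_b,\delta_r)\}$ and change by $O\{\min(\delta_b,\delta_r)\}$. So again $|d_{ij}|\lesssim\delta$.

In every case, Lemma 5 with $\mathcal G=\{j_1,j_2\}$ gives the bound on TV. One value of $t_bt_r$ is $\pm\delta$, and the other is zero or has the opposite sign. So (10) gives the separation. ∎

**Proof of Theorem 3.** When $n_3\ge n_{(2)}$, the first term of $\Delta_n$ is at least as large as the second. So for each $n$, one setting of Lemma 6 applies with $n_{(1)}^{1/2}N^{-\bar\gamma}\ge\Delta_n/2$. We work along a subsequence on which this setting is fixed, and use the base law for the other $n$.

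For $\Lambda\ge1$, let $k$ be the least $d$th power with $k\ge\Lambda N$, so that $k\le2^d\Lambda N$. Take $\delta=s\,n_{(1)}^{-1/2}$. Lemma 6 applies whenever
$$0<s\le(2^d\Lambda)^{-\bar\gamma}\Delta_n/2. \tag{11}$$
It gives $\mathrm{TV}\le c_3s\Lambda^{-1/2}$, and the two values of $\psi$ differ by $\gtrsim s\rho\,n_{(1)}^{-1/2}$. Since $\sigma_n\lesssim\rho\,n_{(1)}^{-1/2}$, this difference is at least $2c_4s\sigma_n$ under each law. The positive constants $c_3,c_4$ do not depend on $\Lambda$ or $s$.

(i) Take the subsequence with $\Delta_n$ bounded below. For fixed $\Lambda$, choose a fixed $s\le1$ satisfying (11). Suppose $\hat\psi$ is efficient along every admissible sequence, and test between the mixtures by choosing the value of $\psi$ nearer to $\hat\psi$. By Lemma 4, efficiency holds along the least favorable choices of $\lambda$. So each error probability is at most $\Phi(-c_4s)+o(1)$, where $\Phi$ is the standard normal distribution function. The two errors sum to at least $1-\mathrm{TV}$. Therefore
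$$c_3s\Lambda^{-1/2}\ge2\Phi(c_4s)-1\ge s\{2\Phi(c_4)-1\},$$
where the last step uses concavity. This is false for large $\Lambda$.

(ii) Take the subsequence with $\Delta_n\to\infty$. Let $s\to\infty$ so slowly that (11) holds with $\Lambda=s^3$. Then $\mathrm{TV}\to0$. Under one of the laws, any estimator therefore has error $\gtrsim s\rho\,n_{(1)}^{-1/2}$ with probability at least $1/2-o(1)$. Since $\psi\asymp\rho$, the claim follows. ∎

**Proof of Corollary 1.** Use the standard choice of $\hat h$, with both resolutions equal to $c_0k_n$. By Lemma 2, the pointwise second moments of $\hat b$ and $\hat r$ are $O(k_n/n_1)$ and $O(k_n/n_2)$. Since $k_n\le n_3$,
$$E\mathcal E_n\lesssim\frac{k_n}{n_1n_2}+\frac{k_n^2}{n_1n_2n_3}\lesssim\frac{k_n}{n_1n_2}=k_n^{-2\gamma}.$$
Also $1/n_{(1)}\le k_n^{-2\gamma}$, because $k_n\ge\max(n_1,n_2)$. By Lemmas 1 and 2, the remainder (4) has mean $O(k_n^{-\gamma})$ and variance $O(k_n^{-2\gamma})$. The upper bound now follows from (9).

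For the lower bound, apply Lemma 6(a) with $k\asymp\Lambda k_n$ and $\delta=k^{-\gamma}$. Then $\mathrm{TV}^2\lesssim\Lambda^{-1-2\gamma}$, so $\mathrm{TV}\le1/2$ for a large constant $\Lambda$. Under one of the laws, any estimator has relative error at least a constant multiple of $k_n^{-\gamma}$ with probability at least $1/4$. ∎
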